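# Sequential multiple testing with multiple hypotheses and known group sizes: which cyclic gaps are needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of several independent data streams follows one of $M$ simple hypotheses, and the number of streams following each hypothesis is known. The asymptotically optimal procedure of Xing (2026) stops only when a log-likelihood gap exceeds a threshold along every cycle of hypotheses, of every length from $2$ to $M$. We ask which lengths must be checked, besides pairs, to keep the same error bound. When the streams share their candidate distributions and all error types share one level, we obtain three answers.

(i) For Gaussian hypotheses with a common covariance, in any dimension and for any $M$, the lengths $4$, $5$ and $6$ suffice, and each is needed in some problem. If every group has at least two streams, only length $4$ is needed.

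(ii) For such Gaussian problems, checking pairs alone with a recalibrated threshold inflates the optimal expected sample size asymptotically by a factor of at most $(1+\sqrt{1+1/r})/2$, where $r$ is the smallest group size. This factor is attained.

(iii) For arbitrary distributions with log-likelihood ratios bounded by $B$, the worst-case length up to which cycles must be checked is $6$ for small $B$, and is asymptotic to $eB$ as $B\to\infty$.

## I. Introduction

Consider independent data streams that are observed sequentially, each of which must be assigned to one of $M$ hypotheses. We know how many streams follow each hypothesis, but not which ones. The goal is to stop early while keeping the probability of every type of misclassification small.

For $M=2$, errors occur in pairs. The gap rule of Song and Fellouris [1], which guards against the most likely exchange of two streams, is asymptotically optimal; see Liu and Song [2] for second-order theory with two hypotheses per stream. Xing [3] extended the problem to $M\ge3$ and observed that errors can also occur in cycles. The procedure in [3] therefore monitors a *cyclic gap* for every cycle of hypotheses, and a simulation there shows that error control fails when the cycles of length three are ignored.

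In that simulation, each hypothesis has different means in different streams. In signal classification the candidate distributions are often the same for all streams. Which cyclic gaps are needed then? To our knowledge, this question has not been considered.

Our first contribution is a complete answer for Gaussian hypotheses with a common covariance and a common threshold $a$. The pairwise gaps alone bound the probability of any wrong decision containing a cyclic error of length $m\ge3$ by $e^{-\kappa_m a}$, where

$$
\kappa_m:=\frac{m}{4\cos(\pi/m)\,\bigl(1+\cos(\pi/m)\bigr)}, \tag{1}
$$

and this constant is sharp for every $m$. Checking the cyclic gap itself gives the bound $e^{-a}$. Hence length $m$ can always be omitted exactly when $\kappa_m\ge1$.

| $m$ | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|
| $\kappa_m$ | $1$ | $2\sqrt2-2\approx0.828$ | $\frac{3\sqrt5-5}{2}\approx0.854$ | $4\sqrt3-6\approx0.928$ | $\approx1.022$ | $>m/8$ |

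Thus triangles are never needed, and neither are cycles of length seven or more. We also determine the effect of the group sizes and the exact worst-case cost of checking pairs only.

Our second contribution concerns arbitrary shared distributions whose log-likelihood ratios are bounded by $B$. The needed length is again bounded independently of the numbers of streams and hypotheses. We find its worst-case value exactly for small $B$ and to first order for large $B$.

To see where (1) comes from, place $m$ means at the vertices of a regular polygon on the unit circle. Suppose the data of each stream point halfway between its true mean and an adjacent one, always in the same direction of rotation. This costs a Kullback–Leibler divergence of $m(1-\cos(\pi/m))$ per time step. The gap of the full cycle does not grow, while every other gap grows at rate at least $\cos(\pi/m)-\cos(3\pi/m)$. The ratio of these two rates is $\kappa_m$, and we prove that no arrangement of means does worse.

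Several of our tools come from earlier work. Exponential tilting for wrong exits of random walks goes back to Siegmund [4]. Collamore [5] and Song and Fellouris [6] give variational formulas for the exponent of a *given* walk. Our general bounds in Sections III and IV are elementary instances of that method; what is new is the optimization over all problems in a class. The polygon example uses the rotation by $\pi/m$, known to separate successive orders of cyclic monotonicity [7], [8]. The matching upper bound uses the discrete Wirtinger inequality [9]. Kunisky and Niles-Weed [10] used the spectrum of the cycle graph to count cyclic errors in fixed-sample matching of random points. Jiang et al. [11] study when stability under pairwise exchanges implies optimality of an assignment.

Section II formulates the problem. Sections III and IV give general lower and upper bounds on the error probabilities. Section V contains the main results, Section VI treats extensions, and Section VII concludes. Most proofs are in the Appendices.

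## II. Problem formulation

We follow the notation of [3]. Let $X^k$, $k\in[K]$, be independent streams of i.i.d. data. The density of stream $k$ with respect to a measure $\nu^k$ is one of $f^k_1,\dots,f^k_M$. We assume that $I^k_{i,j}:=\mathrm{KL}(f^k_i\|f^k_j)\in(0,\infty)$ for $i\ne j$, so the densities can be taken positive.

A *configuration* $H$ assigns hypothesis $H^k$ to stream $k$, and $H_i:=\{k:H^k=i\}$. We write $\mathrm P_H$ and $\mathrm E_H$ for the corresponding law and expectation. The prior information is

$$
H\in\mathcal A:=\{A:\ |A_i|=K_i\text{ for all }i\in[M]\},
$$

where the *group sizes* $K_i\ge1$ are given. A *problem* is a choice of $K$, $M$, the densities and the group sizes.

A procedure consists of a stopping time $T$ and a decision $D$ based on the data up to $T$. Let $\Delta(\alpha)$ be the family of procedures that, under every $H\in\mathcal A$, terminate almost surely and satisfy $\mathrm P_H(H_i\cap D_j\ne\emptyset)\le\alpha$ for all $i\neq j$. Let $\mathcal L_H(\alpha)$ be the infimum of $\mathrm E_H[T]$ over $\Delta(\alpha)$.

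Let $\ell^k_i(n)$ be the log-likelihood of hypothesis $i$ in stream $k$ at time $n$. Let $\hat H^k(n)$ maximize it over $i$, with ties broken by a fixed rule, and put

$$
\lambda_{i,j}(n):=\min_{k\in\hat H_i(n)}\{\ell^k_i(n)-\ell^k_j(n)\}\ge0 .
$$

A *cycle* of length $m\ge2$ is a sequence of distinct hypotheses $i_1,\dots,i_m$, indexed modulo $m$. Its *gap* is $\sum_l\lambda_{i_l,i_{l+1}}(n)$.

Throughout, $R$ denotes a set of lengths that contains $2$. For a threshold $a>0$, the *reduced procedure* is

$$
\begin{aligned}
T_R&:=\inf\{n\ge1:\ \hat H(n)\in\mathcal A\text{ and every cycle with length in }R\text{ has gap}\ge a\},\\
D_R&:=\hat H(T_R).
\end{aligned}
$$

When $R$ contains all lengths, $T_R$ is the stopping time $\hat T$ of [3, Section V-B] with equal thresholds. Clearly $T_R\le\hat T$. By [3, Theorems IV.1 and IV.2, Corollary IV.1], for every $H\in\mathcal A$ the time $\hat T$ is almost surely finite, and

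$$
\mathrm E_H[\hat T]\lesssim\frac{a}{I(H)}\quad(a\to\infty),\qquad
\mathcal L_H(\alpha)\sim\frac{|\log\alpha|}{I(H)}\quad(\alpha\to0). \tag{2}
$$

Here $I(H)$ is the minimum over all cycles of $\sum_l\min_{k\in H_{i_l}}I^k_{i_l,i_{l+1}}$.

We call $R$ **sufficient** for a problem if

$$
\mathrm P_H(D_R=A)\le e^{-a}\qquad\text{for all }a>0\text{ and all }A\ne H\text{ in }\mathcal A .
$$

This is the bound on which the error control in [3] rests. We call $R$ **deficient** if, for some $A\neq H$ in $\mathcal A$,

$$
\mathcal E_R(H,A):=\limsup_{a\to\infty}\Bigl\{-\frac1a\log \mathrm P_H(D_R=A)\Bigr\}<1 .
$$

A deficient set is not sufficient, and adding a constant to the threshold cannot repair it. Every negative result below is proved by exhibiting a problem for which $R$ is deficient.

## III. Lower bound on the error probabilities

A wrong decision occurs when the data behave as if drawn from a law under which all the checked gaps grow. This law need not correspond to any configuration.

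**Theorem III.1.** *Let $A\ne H$ be in $\mathcal A$. For each $k$, let $q^k$ be a density under which all $\log(f^k_i/f^k_j)$ are integrable, and put*

$$
J:=\sum_k\mathrm{KL}(q^k\|f^k_{H^k}),\qquad
\mu_{i,j}:=\min_{k\in A_i}\int q^k\log\frac{f^k_i}{f^k_j}\,d\nu^k .
$$

*Suppose that $J<\infty$, that all $\mu_{i,j}\ge0$, and that $\sum_l\mu_{i_l,i_{l+1}}\ge g>0$ for every cycle with length in $R$. Then $\mathcal E_R(H,A)\le J/g$.*

*Proof.* See Appendix A. ∎

Informally, the data must imitate the densities $q^k$ for about $a/g$ steps, at a cost of $J$ per step.

## IV. Methodology

### A. Error control

Fix $A\ne H$ in $\mathcal A$. Draw an arc from $A^k$ to $H^k$ for each stream with $A^k\neq H^k$. Since $A$ and $H$ have the same group sizes, every vertex has equal in-degree and out-degree, so every arc lies on a cycle.

After relabeling the hypotheses, such a cycle consists of streams $k_1,\dots,k_m$ with

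$$
A^{k_l}=l,\qquad H^{k_l}=l+1\qquad(l\text{ modulo }m).
$$

We call it an *error cycle* of $(H,A)$. For $l\in[m]$ and $k\in A_l$, define

$$
\Psi^k_l(c,t):=\log\int (f^k_{l+1})^{1-c}\,(f^k_l)^{c+t}\,(f^k_{l-1})^{-t}\,d\nu^k .
$$

**Theorem IV.1.** *Let $(H,A)$ have an error cycle of length $m$.*

*(i) If $m\in R$, then $\mathrm P_H(D_R=A)\le e^{-a}$.*

*(ii) Let $m\geq3$. Give each stream $k\in A_1\cup\dots\cup A_m$ weights $(c^k,t^k)$, with $t^k\ge0$, and with $c^k=1$ unless $k$ is on the error cycle. Suppose that*

$$
c^{k_l}\ge\sum_{k\in A_{l+1}}t^k\ \text{ for all }l,\qquad
\sum_{l=1}^m\sum_{k\in A_l}\Psi^k_l(c^k,t^k)\le0. \tag{3}
$$

*Then $\mathrm P_H(D_R=A)\le\exp(-a\sum_kt^k)$, whatever $R$ is.*

*Proof.* See Appendix A. ∎

Part (ii) uses only the pairwise gaps. Since $\Psi^k_l(1,0)=0$, a stream with weights $(1,0)$ plays no role. These are the default weights below.

### B. Asymptotic optimality

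Let $b$ be the maximum over $H\in\mathcal A$ and $i\ne j$ of $|\{A\in\mathcal A:H_i\cap A_j\ne\emptyset\}|$. The next result converts error exponents into sample sizes.

**Proposition IV.1.** *Fix a problem and $\kappa\in(0,1]$, and let $\alpha\to0$.*

*(i) Suppose $\mathrm P_H(D_R=A)\le e^{-\kappa a}$ for all $a>0$ and all $A\ne H$ in $\mathcal A$. With $a=(|\log\alpha|+\log b)/\kappa$, the reduced procedure is in $\Delta(\alpha)$ and $\mathrm E_H[T_R]\lesssim\mathcal L_H(\alpha)/\kappa$ for every $H\in\mathcal A$. In particular, it is asymptotically optimal if $R$ is sufficient.*

*(ii) Suppose $\mathcal E_R(H,A)\le\kappa$ for some $A\ne H$, and $I(H)$ is attained by a cycle with length in $R$. Then any thresholds that put the reduced procedure in $\Delta(\alpha)$ give $\mathrm E_H[T_R]\gtrsim\mathcal L_H(\alpha)/\kappa$.*

*Proof.* See Appendix A. ∎

## V. Main examples

In this section the streams share their hypotheses, that is, $f^k_i=f_i$ for all $k$.

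### A. Gaussian hypotheses

A *Gaussian problem* is one with $f_i=N(\theta_i,\Sigma)$, where the means are distinct and $\Sigma$ is positive definite. The dimension, $K$ and $M$ are arbitrary.

Here $I(H)$ is always attained by the closest pair of means. The optimal sample size in (2) therefore gives no indication that longer cycles matter.

**Theorem V.1.** *Let $m\ge3$, and let $\kappa_m$ be as in (1).*

*(i) In any Gaussian problem, if $(H,A)$ has an error cycle of length $m$, then $\mathrm P_H(D_R=A)\le e^{-\kappa_ma}$ for all $R$ and $a>0$.*

*(ii) Let $K=M=m$, let $\Sigma$ be the identity, and let the means be the vertices of a regular $m$-gon on the unit circle. If $m\notin R$, then $\mathcal E_R(H,A)=\kappa_m$ for some $A\neq H$.*

*Proof.* See Appendix B. ∎

**Corollary V.1.** *A set $R$ is sufficient for all Gaussian problems if and only if $R\supseteq\{2,4,5,6\}$. For Gaussian problems with $M=3$, the set $R=\{2\}$ is sufficient.*

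*Proof.* We have $\kappa_m<1$ exactly for $m\in\{4,5,6\}$. Combine Theorem V.1 with Theorem IV.1(i). ∎

Each of the lengths $4$, $5$ and $6$ is thus needed even when every other length is checked.

### B. Larger groups

The pairwise gaps also constrain the streams that are not on the error cycle, so larger groups give extra protection. Put

$$
\gamma_r:=2\sqrt{r(r+1)}-2r<1,\qquad r\geq 1 .
$$

**Theorem V.2.** *(i) In any Gaussian problem with all $K_i\ge r$, we have $\mathrm P_H(D_R=A)\le e^{-\gamma_ra}$ for all $R$, all $a>0$ and all $A\ne H$ in $\mathcal A$. If $r\ge2$, every $R\supseteq\{2,4\}$ is sufficient.*

*(ii) Let $M=4$, let all $K_i=r$, let $\Sigma$ be the identity, and let the means be the vertices of a square on the unit circle. If $4\notin R$, then $\mathcal E_R(H,A)=\gamma_r$ for some $A\neq H$.*

*Proof.* See Appendix B. ∎

A second stream in each group removes the need for lengths $5$ and $6$. No group size removes the need for length $4$.

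**Corollary V.2.** *In any Gaussian problem with all $K_i\ge r$, the threshold of the pairwise procedure can be chosen so that it belongs to $\Delta(\alpha)$ and*

$$
\limsup_{\alpha\to0}\frac{\mathrm E_H[T_{\{2\}}]}{\mathcal L_H(\alpha)}\le\frac1{\gamma_r}=\frac{1+\sqrt{1+1/r}}2\qquad\text{for all }H\in\mathcal A .
$$

*For the square of Theorem V.2(ii), no valid choice of threshold gives a smaller constant.*

*Proof.* Apply Proposition IV.1 to both parts of Theorem V.2. ∎

The worst-case cost of ignoring all longer cycles is about $20.7\%$ for $r=1$, $11.2\%$ for $r=2$, and $2.4\%$ for $r=10$.

### C. Bounded likelihood ratios

Let $\mathcal P_B$ be the class of all problems with shared hypotheses that satisfy $|\log(f_i/f_j)|\le B$ for all $i,j$. The sample space, $K$ and $M$ are arbitrary. Let $m^*(B)$ be the smallest $m$ such that $\{2,\dots,m\}$ is sufficient for every problem in $\mathcal P_B$.

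**Theorem V.3.** *(i) There is an absolute constant $B_0>0$ such that, for $0<B\le B_0$, a set $R$ is sufficient for all of $\mathcal P_B$ if and only if $R\supseteq\{2,3,4,5,6\}$. In particular, $m^*(B)=6$ for these $B$.*

*(ii) $m^*(B)$ is finite for every $B$, and $m^*(B)/B\to e$ as $B\to\infty$.*

*Proof.* See Appendix B. ∎

The cutoff at six thus holds for all sufficiently weak signals. Triangles reappear because $\kappa_3=1$ is a tie, which an arbitrarily weak non-Gaussian signal can break. Part (ii) shows that no fixed length suffices for all distributions.

## VI. Extensions

### A. Non-identical streams

A bounded length still suffices when the streams have different noise levels.

**Theorem VI.1.** *If $f^k_i=N(\theta_i,\sigma_k^2\Sigma)$ with arbitrary $\sigma_k>0$, then $\{2,\dots,7\}$ is sufficient.*

*Proof.* See Appendix B. ∎

If the means may depend on the stream, as in the simulation of [3], no length can be dropped. Take $K=M=m\ge3$, scalar Gaussian data with unit variance, $A^l=l$ and $H^l=l+1$. Let stream $l$ have mean $0$ under hypothesis $l$, mean $1$ under $l+1$, and distinct means larger than $m$ under the other hypotheses. If $m\notin R$, Theorem III.1 applies with $q^l=f^l_l$, $J=m/2$ and $g=m^2/2$. It gives $\mathcal E_R(H,A)\le1/m$.

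### B. Unequal error levels

With type-specific thresholds $a_{i,j}$, the procedure in [3] compares the gap of a cycle with $\max_l a_{i_{l+1},i_l}$. Consider a Gaussian problem, and check only the lengths $m<8a_{\max}/a_{\min}$. Then the bound used in [3] is retained:

$$
\mathrm P_H(D_R=A)\le e^{-a_{i,j}}\qquad\text{whenever }H_i\cap A_j\ne\emptyset .
$$

Indeed, take an error cycle through a stream in $H_i\cap A_j$. If its length $m$ is checked, the proof of Theorem IV.1(i) gives the bound. Otherwise, since all pairwise gaps are at least $a_{\min}$, the proof of Theorem V.1(i) gives $e^{-\kappa_ma_{\min}}$. This is at most $e^{-a_{\max}}$ because $\kappa_m>m/8$.

### C. Known lower bounds

Suppose the prior information is $|H_i|\ge L_i$ for all $i$, and set $\min\emptyset=\infty$. Add to the definition of $T_R$ the requirement that $\lambda_{i,j}(n)\ge a$ whenever $|\hat H_i(n)|>L_i$ and $j\neq i$. The sufficiency statements of Corollary V.1 and Theorems V.3 and VI.1 then remain true.

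If $A$ and $H$ have the same group sizes, the proofs are unchanged. Otherwise $|A_i|>|H_i|\ge L_i$ for some $i$. Fix $k\in A_i\setminus H_i$. The decision $A$ requires $\ell^k_i-\ell^k_{H^k}\ge a$ at some time, which has probability at most $e^{-a}$ by Ville's inequality.

## VII. Conclusion and discussions

For streams with shared hypotheses and a common error level, we have determined which cyclic gaps are needed in the worst case for Gaussian and for weak signals, and how the needed length grows with the bound on the log-likelihood ratios.

The omitted criteria are not implied by the retained ones. The polygon example shows, for every $m\geq 3$, that all other gaps can be large while one gap of length $m$ is near zero. Such data are simply too unlikely to matter when $m=3$ or $m\ge7$. The results concern the evidence that reliability requires rather than computation, since the smallest gap over all cycles can be found by a shortest-path algorithm.

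Two questions remain open. We do not know whether length seven is needed in Theorem VI.1. We also have not determined $m^*(B)$ for intermediate $B$.

## Appendix A: Proofs in Sections III and IV

*Proof of Theorem III.1.* Suppose first that $\mu_{i,j}>0$ for all $i\neq j$. Let $\mathrm Q$ be the law under which the streams are independent with densities $q^k$. By the strong law, $\mathrm Q$-almost surely $\hat H(n)=A$ from some time $N$ on, and $\lambda_{i,j}(n)/n\to\mu_{i,j}$.

At the finitely many times before $N$ with $\hat H(n)\in\mathcal A$, all gaps are finite. Hence, almost surely, $T_R\ge N$ and $D_R=A$ for all large $a$. Moreover $T_R/a\to1/g'$, where $g'\ge g$ is the smallest sum $\sum_l\mu_{i_l,i_{l+1}}$ over the checked cycles.

Let $L(n)$ be the log-likelihood ratio of $\mathrm Q$ to $\mathrm P_H$ at time $n$, so that $L(n)/n\to J$ under $\mathrm Q$. Fix $\epsilon>0$, put $n=\lceil(1+\epsilon)a/g\rceil$, and let

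$$
E:=\{T_R\le n,\ D_R=A,\ L(n)\le n(J+\epsilon)\}.
$$

This event depends only on the data up to time $n$, and $\mathrm Q(E)\to1$ as $a\to\infty$. Therefore

$$
\mathrm P_H(D_R=A)\ge \mathrm P_H(E)\ge e^{-n(J+\epsilon)}\,\mathrm Q(E).
$$

Letting $a\to\infty$ and then $\epsilon\to0$ proves the claim in this case.

In general, replace $q^k$ by $(1-\delta)q^k+\delta f^k_{A^k}$. All $\mu_{i,j}$ with $i\neq j$ become positive, and the checked sums are at least $(1-\delta)g$. By convexity, the new $J$ is at most $J+O(\delta)$. Apply the first case and let $\delta\to0$. ∎

*Proof of Theorem IV.1.* We use Ville's inequality in the following form: if $Z$ is a random walk started at $0$ with $\mathrm E[e^{Z(1)}]\le1$, then $\mathrm P(Z(n)\ge x\text{ for some }n)\le e^{-x}$.

Put $F^k:=\ell^k_{A^k}-\ell^k_{H^k}$. On $\{D_R=A\}$, at time $T_R$, we have $F^k\ge0$ for every $k$ and $F^{k_l}\ge\lambda_{l,l+1}$ for every $l$.

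(i) The walk $Z=\sum_lF^{k_l}$ satisfies $\mathrm E_H[e^{Z(1)}]=1$, and $Z(T_R)\ge a$ on $\{D_R=A\}$.

(ii) For $k\in A_l$ put $G^k:=\ell^k_l-\ell^k_{l-1}$, and let

$$
Z:=\sum_{l=1}^m\sum_{k\in A_l}(c^kF^k+t^kG^k).
$$

For $k\in A_l$ we have

$$
\log\mathrm E_H\bigl[\exp\{c^kF^k(1)+t^kG^k(1)\}\bigr]=\Psi^k_l(c^k,t^k).
$$

For $k=k_l$ this holds because $H^k=l+1$. For the other streams it holds because $c^k=1$, so the true density cancels. By independence and (3), $\mathrm E_H[e^{Z(1)}]\le1$.

On $\{D_R=A\}$, at time $T_R$, every $k\in A_{l+1}$ satisfies

$$
F^{k_l}+G^k\ge\lambda_{l,l+1}+\lambda_{l+1,l}\ge a .
$$

Using $F^k\ge0$ and the first condition in (3), we get at that time

$$
Z\ge\sum_l\sum_{k\in A_{l+1}}t^k\,(F^{k_l}+G^k)\ge a\sum_kt^k .
$$

Ville's inequality completes both parts. ∎

*Proof of Proposition IV.1.* Part (i) follows from the union bound, $T_R\le\hat T$ and (2).

For (ii), validity gives $\mathrm E_H[\hat T]\ge\mathrm E_H[T_R]\ge\mathcal L_H(\alpha)\to\infty$. Since $\mathrm E_H[\hat T]$ is finite and nondecreasing in $a$, the thresholds tend to infinity. Then

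$$
\alpha\ge\mathrm P_H(D_R=A)\ge e^{-(\kappa+o(1))a},
$$

so $a\gtrsim|\log\alpha|/\kappa$. The strong-law argument in the proof of Theorem III.1, applied under $\mathrm P_H$, gives $T_R/a\to1/I(H)$ almost surely. Fatou's lemma and (2) finish the proof. ∎

## Appendix B: Proofs in Sections V and VI

In the Gaussian proofs, a linear transformation makes $\Sigma$ the identity. Along an error cycle put $d_l:=\theta_{l+1}-\theta_l$, so that $\sum_ld_l=0$. Write $u:=1-c$. Completing the square gives

$$
2\Psi^k_l(c,t)=t(1+t)|d_{l-1}|^2+2tu\langle d_{l-1},d_l\rangle-u(1-u)|d_l|^2 . \tag{4}
$$

For $t\ge0$ and $u=\frac12-t\cos(2\pi/m)\ge0$, Lemma C.1 yields

$$
\sum_l\Bigl\{t(1+t)|d_{l-1}|^2+2tu\langle d_{l-1},d_l\rangle-u(1-u)|d_l|^2\Bigr\}
\le\bigl(t(1+t)-u^2\bigr)\sum_l|d_l|^2. \tag{5}
$$

*Proof of Theorem V.1.* (i) Let $\beta:=\pi/m$ and $C:=\cos\beta\ge1/2$. Give every stream on the error cycle the weights $(1-u,t)$, where

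$$
t=\frac1{4C(1+C)},\qquad u=\tfrac12-t(2C^2-1)=t(1+2C).
$$

Since $1+t=t(1+2C)^2$, we have $t(1+t)=u^2$. By (4) and (5), the second condition in (3) holds. The first holds because

$$
c-t=1-2t(1+C)=1-\frac1{2C}\ge0 .
$$

Theorem IV.1(ii) gives the exponent $mt=\kappa_m$.

(ii) Let $\theta_l$ and $\xi_l$ be the unit vectors at angles $2\beta l$ and $2\beta l+\beta$. Take $A^l=l$ and $H^l=l+1$, and let $q^l$ be Gaussian with mean $\xi_l$ and identity covariance. Then $J=m(1-\cos\beta)$ and

$$
\mu_{l,l+s}=\langle\xi_l,\theta_l-\theta_{l+s}\rangle=\cos\beta-\cos((2s-1)\beta).
$$

This is zero for $s=1$. For $2\le s\le m-1$ it is at least

$$
g:=\cos\beta-\cos3\beta=4\cos\beta\,\sin^2\beta .
$$

A cycle of length less than $m$ must contain a step with $s\ne1$, so its sum is at least $g$. Theorem III.1 gives $\mathcal E_R(H,A)\le J/g=\kappa_m$, and (i) gives the reverse inequality. ∎

*Proof of Theorem V.2.* (i) For $r=1$, the claim follows from Theorems IV.1(i) and V.1(i), because $\gamma_1=\kappa_4=\min_m\kappa_m$.

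Let $r\ge2$, and put $\tau_j:=(\sqrt{1+1/j}-1)/2$, so that $j\tau_j(1+\tau_j)=1/4$. Take an error cycle of length $m$.

- If $m\le3$, or $m\in R$, the bound $e^{-a}$ is already known.
- If $m=4$, give the cycle streams the weights $(\frac12,\tau_r)$, and give $r-1$ further streams in each $A_l$ the weights $(1,\tau_r)$. By Lemma C.1, $\sum_l\langle d_{l-1},d_l\rangle\le0$. So the sum of (4) over all streams is at most $(r\tau_r(1+\tau_r)-\frac14)\sum_l|d_l|^2=0$. Also $r\tau_r\le\frac12$. Hence (3) holds, and the exponent is $4r\tau_r=\gamma_r$.
- If $m\ge5$, give the cycle streams the weights $(\frac12,0)$, and give one further stream in each $A_l$ the weights $(1,\tau_1)$. The sum of (4) is zero and $\tau_1\le\frac12$. The exponent is $m\tau_1\ge5(\sqrt2-1)/2>1$.

These cases prove both assertions.

(ii) Let $\theta_l$ be the unit vector at angle $l\pi/2$. Choose $H$ so that one stream of each $A_l$ follows hypothesis $l+1$ and the others follow $l$. For $k\in A_l$, let $q^k$ be Gaussian with identity covariance, and describe its mean $\xi$ by the coordinates

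$$
\bigl(\langle\xi,\theta_l-\theta_{l+1}\rangle,\ \langle\xi,\theta_l-\theta_{l-1}\rangle\bigr).
$$

The two reference vectors are orthogonal, have squared norm $2$, and sum to $\theta_l-\theta_{l+2}$. The points $\theta_l$ and $\theta_{l+1}$ have coordinates $(1,1)$ and $(-1,1)$.

Let $g=\sqrt{1+1/r}$. Use the coordinates $(0,g)$ for the misclassified streams and $(1,g)$ for the others. Then

$$
\mu_{l,l+1}=0,\qquad\mu_{l,l-1}=\mu_{l,l+2}=g,\qquad J=1+r(g-1)^2 .
$$

Theorem III.1 gives $\mathcal E_R(H,A)\le J/g=\gamma_r$, and (i) gives equality. ∎

*Proof of Theorem V.3.* For the sufficiency statements, give all streams on an error cycle the same weights $(c,t)$ with $c\ge t\ge0$. Suppose that

$$
\sum_{l=1}^m y_{l+1}^{\,1-c}\,y_l^{\,c+t}\,y_{l-1}^{-t}\le\sum_{l=1}^my_l
\qquad\text{whenever all }y_l>0\text{ and }\ \frac{\max_ly_l}{\min_ly_l}\le e^B. \tag{6}
$$

Substituting $y_l=f_l(x)$ and integrating gives $\sum_le^{\Psi^{k_l}_l(c,t)}\le m$. Since $v\le e^v-1$, condition (3) holds, and the error probability is at most $e^{-mta}$.

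*Sufficiency in (i).* By Lemma C.2, (6) holds with $t=1/m$ for all $m\ge7$ and $B\le B_0$. Shorter error cycles are covered by Theorem IV.1(i).

*Necessity of lengths $4,5,6$ in (i).* For a unit vector $\theta\in\mathbb R^2$, let $f_\theta(x)\propto\exp(\frac B2\langle\theta,x\rangle)$ be a density on the unit circle. Its mean is $\varrho\theta$ for some $\varrho>0$, and its normalizing constant does not depend on $\theta$. The log-likelihood ratios are bounded by $B$, and

$$
\int f_\xi\log(f_\theta/f_{\theta'})=\tfrac{B\varrho}2\,\langle\xi,\theta-\theta'\rangle .
$$

Repeat the proof of Theorem V.1(ii) with $f_l=f_{\theta_l}$ and $q^l=f_{\xi_l}$. Both $J$ and $g$ are multiplied by $B\varrho/2$. Hence $\mathcal E_R(H,A)\le\kappa_m<1$ if $m\in\{4,5,6\}\setminus R$.

*Necessity of length $3$ in (i).* Suppose $3\notin R$. Take $K=M=3$, the sample space $\mathbb Z_3$, $A^l=l$, $H^l=l+1$ and $w=e^B$. Let $f_i$ be proportional to $1/w$ at $i$ and to $1$ elsewhere. Let $q^l$ be proportional to $w$ at $l-1$ and to $1$ elsewhere. Then

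$$
\mu_{l,l+1}=0,\qquad g:=\mu_{l,l-1}=B\,\frac{w-1}{w+2},\qquad
J=3\log\frac{2+1/w}{2+w}+3B\,\frac{w+1}{w+2}.
$$

So $J<g$ is equivalent to $w^{2/3}(2+1/w)<2+w$. With $z=w^{1/3}>1$, this reads $(z-1)^3(z+1)>0$, which is true. By Theorem III.1, $R$ is deficient.

*Upper bound in (ii).* Fix $\tau\in(0,1/e)$. By Lemma C.3, for large $B$, (6) holds for all $m\geq 3$ with $c=1/e$ and $t=\tau/B\le c$. Every error cycle of length $m\ge B/\tau$ therefore gives the bound $e^{-a}$. Thus $m^*(B)\le\lceil B/\tau\rceil$ for large $B$, and $\limsup m^*(B)/B\le e$. Since $\mathcal P_B$ increases with $B$, $m^*(B)$ is always finite.

*Lower bound in (ii).* Fix $1/e<w<w'<1$. For an integer $p\ge3$, put $y_1=w$ and $y_j=(p+1-j)/(p-1)$ for $2\le j\le p$. Then

$$
\sum_{j=1}^{p-1}y_{j+1}\log\frac{y_j}{y_{j+1}}
=\log w+\frac1{p-1}\sum_{i=1}^{p-2}i\log\Bigl(1+\frac1i\Bigr)\longrightarrow\log w+1>0 \tag{7}
$$

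as $p\to\infty$. Fix $p$ for which the left side is positive.

For large $B$, let

$$
m_0=\lfloor B/w'\rfloor,\qquad K=M=m=m_0+2p^2,\qquad y_j=e^{-B}\quad(p<j\le m).
$$

On the sample space $\mathbb Z_m$, define $f_i(x)=y_{i-x}/Y$, where $Y=\sum_jy_j$. These densities are distinct because $y$ has a unique maximum, and the problem belongs to $\mathcal P_B$.

Take $A^l=l$ and $H^l=l+1$. Let $q^l$ be $f_{l+1}$ conditioned on $l-x\in\{1,\dots,p-1\}$. With $S=y_2+\dots+y_p$,

$$
J=m\log\frac YS\le\frac{m(w+me^{-B})}S,\qquad
S\mu_{l,l+s}=\sum_{j=1}^{p-1}y_{j+1}\log\frac{y_j}{y_{j+s}} .
$$

Let $C=\sum_{j<p}y_{j+1}\log(1/y_j)$, which does not depend on $B$. Since all $y_j\le1$, the following hold for large $B$:

- for $s=1$, $S\mu_{l,l+s}>0$ by (7);
- for $2\le s<p$, the term $j=p-1$ gives $S\mu_{l,l+s}\ge B/(p-1)-C\ge B/(2p)$;
- for $p\le s<m$, the term $j=1$ gives $S\mu_{l,l+s}\ge B-C$.

Consider a cycle of length at most $m_0$. Its steps $s\in\{1,\dots,m-1\}$ sum to a positive multiple of $m$, so the numbers $s-1$ sum to at least $2p^2$. Hence either some step is at least $p$, or at least $2p$ steps lie in $\{2,\dots,p-1\}$. In both cases the cycle has sum at least $g:=(B-C)/S$.

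As $B\to\infty$, $\limsup J/g\le w/w'<1$. By Theorem III.1, every $R\subseteq\{2,\dots,m_0\}$ is deficient for large $B$, so $m^*(B)>m_0$. Letting $w'\downarrow1/e$ gives $\liminf m^*(B)/B\ge e$. ∎

*Proof of Theorem VI.1.* It suffices to treat an error cycle of length $m\ge8$. Put $\rho_l=|d_l|/|d_{l-1}|$, so that $\sum_l\log\rho_l=0$. Formula (4) holds with its right side divided by $\sigma_k^2$. By the Cauchy–Schwarz inequality, $\Psi^{k_l}_l(1-u,t)\le0$ whenever $t,u\ge0$ and

$$
t(1+t)+2tu\rho_l\le u(1-u)\rho_l^2. \tag{8}
$$

Define

$$
h(\rho)=\frac{\rho^2}{4(1+\rho)},\qquad u(\rho)=\frac{2+\rho}{4(1+\rho)}<\frac12 .
$$

These satisfy $h(1+h)=\rho^2u^2$ and $2h=\rho(1-2u)$. So (8) holds for $u=u(\rho_l)$ and all $0\le t\le h(\rho_l)$. We give stream $k_l$ weights $(1-u_l,t_l)$ satisfying (8). It remains to arrange $u_l+t_{l+1}\le1$ for all $l$, and $\sum_lt_l\ge1$.

If some $\rho_l\ge5$, then $h(\rho_l)>1$. Take $t_l=1$ and $u_l=u(\rho_l)$ for this $l$, and $t_j=u_j=0$ for $j\neq l$.

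Otherwise take $u_l=u(\rho_l)$ and $t_l=\min\{h(\rho_l),\frac12\}$ for all $l$. The derivative of $h$ with respect to $\log\rho$ is $\frac\rho4(1-(1+\rho)^{-2})$, which is increasing. The tangent at $\rho=1$ therefore gives $h(\rho)\ge\frac18+\frac3{16}\log\rho$. For $\rho<5$ the right side is below $\frac12$, so $t_l\ge\frac18+\frac3{16}\log\rho_l$. Summing gives $\sum_lt_l\ge m/8\ge1$. ∎

## Appendix C: Supporting lemmas

**Lemma C.1** (Fan, Taussky and Todd [9]). *If $m\geq 3$ and the vectors $d_1,\dots,d_m$ sum to zero, then $\sum_l\langle d_{l-1},d_l\rangle\le\cos(2\pi/m)\sum_l|d_l|^2$.*

*Proof.* In each coordinate, the left side is a circulant quadratic form with eigenvalues $\cos(2\pi j/m)$, $0\le j<m$. The constraint removes the eigenvector with $j=0$. ∎

**Lemma C.2.** *There is $B_0>0$ such that (6) holds for all $B\le B_0$ and $m\ge7$, with $t=1/m$ and $c=\frac12+t\cos(2\pi/m)$.*

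*Proof.* Let $B\le1$, $u=1-c$ and $\delta_l=\log(y_{l+1}/y_l)$. Then $|\delta_l|\le B$ and $\sum_l\delta_l=0$. Both $\sum_ly_l(e^{\delta_l}-1)$ and $\sum_ly_l(1-e^{-\delta_{l-1}})$ telescope to zero. So the left side of (6) minus its right side equals $\sum_ly_lW(\delta_{l-1},\delta_l)$, where

$$
\begin{aligned}
W(x,z)&:=e^{tx+uz}-1-u(e^z-1)-t(1-e^{-x})\\
&=\tfrac12\bigl\{t(1+t)x^2+2tuxz-u(1-u)z^2\bigr\}+O(|x|^3+|z|^3).
\end{aligned}
$$

The implied constant is absolute because $t,u\in[0,1]$. Since $y_l/y_1=1+O(B)$, inequality (5) applied to the $\delta_l$ gives

$$
\sum_ly_lW(\delta_{l-1},\delta_l)\le\frac{y_1}2\,\bigl(t(1+t)-u^2+CB\bigr)\sum_l\delta_l^2
$$

for an absolute constant $C$.

Finally, $t(1+t)-u^2\le-1/200$ for all $m\ge7$. Its values for $m=7$ and $m=8$ are about $-0.0056$ and $-0.0288$. For $m\ge9$ it is at most $t(1+t)-(\frac12-t)^2=2t-\frac14\le-\frac1{36}$. Take $B_0=\min\{1,1/(200C)\}$. ∎

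**Lemma C.3.** *Fix $\tau\in(0,1/e)$. For all large $B$, (6) holds for every $m\geq 3$ with $c=1/e$ and $t=\tau/B$.*

*Proof.* Put $u=1-c$ and $x_l=y_l/y_{l-1}$, so that $|t\log x_l|\le\tau$. Define

$$
\phi(z)=uz+c-z^u\ge0,\qquad\chi(x)=\phi(x)/x,\qquad V(x,z)=z^u(x^t-1)-t(1-1/x),
$$

and let $\Gamma_l:=y_l\phi(x_{l+1})=y_{l+1}\chi(x_{l+1})$. Since $\sum_ly_l(1-1/x_l)=0$, inequality (6) is equivalent to

$$
\sum_ly_lV(x_l,x_{l+1})\le\sum_l\Gamma_l. \tag{9}
$$

Choose $\eta\in(0,\frac12)$ with $e^\tau-1\le(1-\eta)^2(e^{1/e}-1)$. Then choose $N>1$ such that $\chi(z)\ge(1-\eta)u$ and $z^u\le\eta\phi(z)$ for all $z>N$. We claim that, for large $B$ and $|t\log x|\le\tau$,

$$
V(x,z)\le
\begin{cases}
\eta\,(\chi(x)+\phi(z)), & x\le N,\\
\eta\,\phi(z), & x>N,\ z>N,\\
(1-\eta)(\chi(x)+\phi(z)), & x>N,\ z\le N.
\end{cases} \tag{10}
$$

The claim implies (9). Indeed, $\Gamma_l$ appears only in the bounds for terms $l$ and $l+1$. If $x_{l+1}>N$, its coefficients there are $\eta$ and at most $1-\eta$. If $x_{l+1}\le N$, they are at most $1-\eta$ and $\eta$.

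*The case $x>N$.* Here $V(x,z)\le z^u(e^\tau-1)\le z^u$, which gives the second line of (10). The weighted arithmetic–geometric mean inequality gives $1+uz\ge c^{-c}z^u=e^{1/e}z^u$, that is,

$$
z^u(e^{1/e}-1)\le u+\phi(z).
$$

Hence $V(x,z)\le(1-\eta)^2(u+\phi(z))\le(1-\eta)(\chi(x)+\phi(z))$, which is the third line.

*The case $x\le N$.* For $|v|\le1$ we have $|e^v-1|\le2|v|$ and $e^v-1\le v+v^2$. So, for $t\leq 1$,

$$
V(x,z)\le(z^u-1)(x^t-1)+t\,(\log x-1+1/x+\log^2x). \tag{11}
$$

The functions $\phi$ and $\chi$ vanish only at $1$, where their second derivatives are positive. Also $\phi(0)=c$, and $\chi(x)\sim c/x$ as $x\to0$. Hence there is a constant $C_N$ such that, on $(0,N]$,

$$
\log x-1+1/x\le C_N\chi(x),\qquad\log^2x\le C_N\chi(x),\qquad(z^u-1)^2\le C_N\phi(z).
$$

If $z\le N$, the first term of (11) is at most $2t\,|z^u-1|\,|\log x|\le t\{(z^u-1)^2+\log^2x\}$. If $z>N$, it is at most $2t\,z^u\log N\le2t\,\phi(z)\log N$.

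In both cases $V(x,z)\le C_N'\,t\,(\chi(x)+\phi(z))$, where $C_N'$ does not depend on $B$. Since $t\to0$ as $B\to\infty$, the first line of (10) follows. ∎

## References

[1] Y. Song and G. Fellouris. Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals. *Electronic Journal of Statistics* 11, 2017.

[2] J. Liu and Y. Song. Sequential multiple testing: A second-order asymptotic analysis. arXiv:2603.04685, 2026.

[3] Y. Xing. Sequential multiple testing with multiple hypotheses and prior information on the hypothesis configuration. arXiv:2606.00839, 2026.

[4] D. Siegmund. Importance sampling in the Monte Carlo study of sequential tests. *Annals of Statistics* 4, 1976.

[5] J. F. Collamore. Hitting probabilities and large deviations. *Annals of Probability* 24, 1996.

[6] Y. Song and G. Fellouris. Efficient importance sampling for wrong exit probabilities over combinatorially many rare regions. arXiv:2509.14596, 2025.

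[7] E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proceedings of Symposia in Pure Mathematics* 18, Part 1, 1970.

[8] S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich and X. Wang. Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. *Nonlinear Analysis* 66, 2007.

[9] K. Fan, O. Taussky and J. Todd. Discrete analogs of inequalities of Wirtinger. *Monatshefte für Mathematik* 59, 1955.

[10] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567, 2021.

[11] X. Jiang, Z. Liu, L. Qiu and S. Yu. SWAP: A scalable, warm-startable, anytime permutation solver for optimal transport. arXiv:2609.28035, 2026.
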